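# A Sharp Computational Threshold for Distributional Minimax Optimization with Log-Sobolev Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We study entropy-regularized distributional minimax problems in which a log-Sobolev inequality is assumed only for the equilibrium, and not for every best response. Consider a zero-sum game on $\mathbb R^d$ whose payoff $G$ is smooth and bounded, with bounded first and second derivatives. Let $\tau$ be the temperature, let $\alpha$ be the log-Sobolev constant of the equilibrium, and set $\kappa=\sup\|\nabla^2_{\theta\omega}G\|/(\tau\alpha)$. We prove that $\kappa=1$ is a computational threshold. For $\kappa<1$, single-timescale Langevin descent-ascent with finitely many particles samples the equilibrium at polynomial cost. For $1<\kappa_0<\kappa$, every algorithm needs $\Omega(\kappa_0^d)$ queries in the worst case, even when the equilibrium is strongly log-concave and the smoothness is independent of $d$. If the payoff is given as a program, no polynomial-time algorithm exists for any $\kappa>1$ unless $\mathsf{NP}=\mathsf{RP}$. The query threshold is also $\kappa=1$ for convex quadratic mean-field minimization. At any coupling strength, polynomial complexity is restored if the equilibria at $\tau$ and all higher temperatures satisfy a common Poincaré inequality. The case $\kappa=1$ is left open.

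## 1. Introduction

This paper concerns the problem

$$\min_\mu\max_\nu\ J(\mu,\nu)+\tau\mathsf{KL}(\mu|\gamma)-\tau\mathsf{KL}(\nu|\gamma),\tag{1}$$

where $\mu,\nu$ are probability measures on $\mathbb R^d$, $\gamma$ is the standard Gaussian, and $J$ is convex-concave. It describes mixed equilibria of zero-sum games and adversarial training of wide two-layer networks.

The standard method is Mean-Field Langevin Stochastic Descent-Ascent (MFL-SDA). Liu et al. (2025) give a last-iterate complexity of $O(\frac1\epsilon\log\frac1\epsilon)$ for a two-timescale version. Like most global analyses in the area, theirs assumes a *uniform* log-Sobolev inequality (LSI): the Gibbs response to every pair $(\mu,\nu)$ satisfies LSI with one constant. The available bounds on this constant are exponentially small in $1/\tau$, however well behaved the solution is.

Ordinary sampling needs no such assumption, since an LSI for a smooth target suffices (Vempala & Wibisono, 2019). There is evidence that (1) might behave in the same way. Its equilibrium is unique, and the local convergence rate of Langevin descent-ascent is governed by the Poincaré constant of the equilibrium at every interaction strength (Wang & Chizat, 2026). This leads to the following question.

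*Does an LSI for the solution of (1) make that solution efficiently computable?*

We show that the answer changes at one value of the coupling between the players.

### 1.1. Related Work

**Mean-Field Langevin Dynamics.** Chizat (2022) and Nitanda et al. (2022) proved global convergence for convex objectives under a uniform LSI. Arguments that need an LSI only for the limit law are known under weak interaction (Lacker & Le Flem, 2023; Kook et al., 2024). In particular, Kook et al. impose a smallness condition on the same type of ratio as our $\kappa$. Our Theorem 1 belongs to this family, and its mechanism is not new. Our main finding is that no algorithm can extend its range.

**Distributional Minimax Optimization.** Global guarantees under uniform LSI appear in Lu (2023), Kim et al. (2024) and Liu et al. (2025). Wang & Chizat (2026) and Seo et al. (2026) proved local stability. Mourrat & Pillaud-Vivien (2026) showed that the single-timescale flow can oscillate. Their result concerns one dynamics, whereas our lower bounds concern all algorithms.

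**Complexity of Sampling.** For a single target with an $L$-smooth potential and LSI constant $\alpha$, the cost is polynomial in $d$ and $L/\alpha$. Zhou & Suzuki (2026) give a lower bound linear in $L/\alpha$. Sharp computational thresholds are known for spin systems (Weitz, 2006; Sly, 2010), where hardness begins when uniqueness fails. In our problems the equilibrium is unique on both sides of the threshold.

We use two classical devices: hiding a small region from an oracle (Nemirovski & Yudin, 1983), and encoding a witness by a list-decodable code (Kumar & Sivakumar, 1999). Our annealing method combines homotopy for logit equilibria (Turocy, 2005) with sequential importance sampling (Del Moral et al., 2006).

### 1.2. Main contributions

All results concern functionals with bounded, smooth pairwise interactions (Assumption 1), which include zero-sum games.

We locate the threshold. Below it, a particle version of MFL-SDA is polynomial (Theorem 1). Above it, games require exponentially many queries (Theorem 2) and are intractable unless $\mathsf{NP}=\mathsf{RP}$ (Theorem 3). Convex minimization has the same query threshold (Theorem 4). Theorem 1 does not use convex-concavity, so that structure does not enlarge the tractable range of $\kappa$, except possibly at $\kappa=1$.

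We also give a substitute for the uniform LSI. A Poincaré inequality for the one-parameter family of equilibria at temperatures $\tau'\ge\tau$ suffices at every coupling strength (Theorem 5).

## 2. Preliminaries

### 2.1. Problem Setup

For a kernel $K$ on $\mathbb R^D\times\mathbb R^D$, write $Kp(z)=\int K(z,z')\,p(dz')$. An *equilibrium* is a probability measure satisfying

$$\pi^*\propto\gamma\,e^{-K\pi^*}.\tag{2}$$

The kernel is *monotone* if $\int K(p-p')\,d(p-p')\ge0$ for all probability measures $p,p'$. We use two monotone families.

- **Games.** For $J=\iint G\,d\mu\,d\nu$, take $z=(\theta,\omega)$, $D=2d$ and $K(z,z')=[G(\theta,\omega')-G(\theta',\omega)]/\tau$. Then $\pi^*=\mu^*\otimes\nu^*$, where $(\mu^*,\nu^*)$ solves (1).
- **Convex quadratic minimization.** For the objective $\int V d\mu+\frac12|\int f\,d\mu|^2+\tau\mathsf{KL}(\mu|\gamma)$ with vector-valued $f$, take $D=d$ and $K(z,z')=[V(z)+\langle f(z),f(z')\rangle]/\tau$. Then $\pi^*=\mu^*$ is the minimizer.

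For games, the following is MFL-SDA with finitely many particles, simultaneous updates and one step size.

---

**Algorithm 1** Single-timescale particle MFL-SDA

1. Draw $z^1,\dots,z^N$ independently from $\gamma$.
2. At each iteration, obtain estimates $\hat b^i$ of $b^i=z^i+\frac1{N-1}\sum_{j\ne i}\nabla_zK(z^i,z^j)$.
3. Set $z^i\leftarrow z^i-\eta\hat b^i+\sqrt{2\eta}\,\xi^i$ for all $i$, with fresh standard Gaussians $\xi^i$.
4. After $k$ iterations, return a uniformly chosen particle.

---

Our lower bounds apply to a task weaker than sampling.

**Definition 1.** An algorithm *locates* $\mu^*$ if its output can be coupled with a sample from $\mu^*$ so that their distance is at most $\sqrt d$ with probability at least $1/2$.

Sampling to error $1/2$ in total variation or KL divergence is enough to locate $\mu^*$.

### 2.2. Log-Sobolev Inequality

A measure $\pi$ satisfies LSI with constant $\alpha$ if, for all $p\ll\pi$,

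$$2\alpha\,\mathsf{KL}(p|\pi)\le I(p|\pi):=\mathbb E_p|\nabla\log(dp/d\pi)|^2.$$

We use the following standard facts (Bakry et al., 2014).

- LSI tensorizes, and it follows from $\alpha$-strong log-concavity.
- It implies Talagrand's inequality $\mathsf W_2^2(p,\pi)\le\frac2\alpha\mathsf{KL}(p|\pi)$.
- It implies the Poincaré inequality $\alpha\operatorname{Var}_\pi g\le\mathbb E_\pi|\nabla g|^2$.
- Changing the potential by at most $\zeta$ in supremum norm reduces the LSI or Poincaré constant by at most a factor $e^{2\zeta}$ (Holley–Stroock).

Matrix and tensor norms are operator norms.

### 2.3. Gibbs Distributions

Monotonicity makes equilibria stable under perturbation.

**Lemma 1.** *Let $K$ be bounded and monotone, and let $\rho$ be a probability measure. Suppose $p\propto\rho e^{-Kp}$ and $p'\propto\rho e^{-Kp'-g}$, where $|g|\le\zeta$ on the support of $\rho$. Then $\|p-p'\|_1\le\zeta$.*

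In particular, (2) has at most one solution. For bounded continuous $K$, a solution exists by Schauder's theorem on the probability measures $p\le e^{2\|K\|_\infty}\gamma$.

## 3. Main Results

### 3.1. Assumptions

**Assumption 1** (Regularity). $K$ is smooth and monotone. For some $B\ge1$ and $M,L,C\ge0$,

$$|K|\le B,\qquad|\nabla_zK|\le M,\qquad\|\nabla_z^2K\|\le L,\qquad\|\nabla_z\nabla_{z'}K\|\le C.$$

We write $\ell=1+L$.

**Assumption 2** (LSI at the equilibrium). $\pi^*$ satisfies LSI with constant $\alpha$.

For games one can take $C=\sup\|\nabla^2_{\theta\omega}G\|/\tau$. Let $\mathcal G_d(\kappa,A)$ be the class of games satisfying both assumptions with

$$C\le\kappa\alpha,\qquad\alpha\ge\tfrac12,\qquad B\le Ad,\qquad M\le A\sqrt d,\qquad L\le A.$$

Define $\mathcal M_d(\kappa,A)$ in the same way for convex quadratic minimization.

### 3.2. Convergence Analysis

The next lemma controls the interaction without losing a constant factor as $N\to\infty$.

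**Lemma 2.** *Under Assumptions 1–2, let $(z^1,\dots,z^N)$ have law $P$, and put $h=\mathsf{KL}(P|\pi^{*\otimes N})/N$. Then $e^i=b^i-z^i-\nabla K\pi^*(z^i)$ satisfies*

$$(\mathbb E|e^i|^2)^{1/2}\le\frac C{\sqrt\alpha}\sqrt{\frac N{N-1}}\left(\sqrt{2h}+\sqrt{D/N}\right).$$

**Theorem 1.** *Suppose Assumptions 1–2 hold with $C\le\kappa\alpha$ and $\Delta:=1-\kappa>0$. Suppose $\mathbb E|\hat b^i-b^i|^2\le\sigma^2$ at every iteration. If $N\ge1+8/\Delta$ and $\eta\le\alpha\Delta/(8\ell^2)$, the output law $p_k$ of Algorithm 1 satisfies*

$$\mathsf{KL}(p_k|\pi^*)\le\frac{M^2}{2\alpha}e^{-\alpha\Delta\eta k/4}+\frac{24}{\Delta^2}\left(\frac DN+\frac{\sigma^2+\eta\ell^2D}{\alpha}\right).$$

Thus error $\epsilon\le1$ is reached with

$$N=O\Big(\frac D{\Delta^2\epsilon}\Big),\qquad k=O\Big(\frac{\ell^2D}{\alpha^2\Delta^3\epsilon}\log\Big(2+\frac{M^2}{\alpha\epsilon}\Big)\Big),$$

provided $\sigma^2$ is a small multiple of $\alpha\Delta^2\epsilon$. With exact gradients, an iteration uses at most $N^2$ evaluations of $\nabla_zK$. Hence $\mathcal G_d(\kappa,A)$ and $\mathcal M_d(\kappa,A)$ have complexity polynomial in $d$ for every fixed $\kappa<1$ and $A$.

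### 3.3. Lower Bounds

A strongly log-concave equilibrium has a potential whose gradient leads to its mode from everywhere. In a game, however, that potential is generated by the opponent. We construct a payoff that produces this gradient only after one player has entered a hidden cone. Entering the cone is rewarded against an opponent near the origin. Against the equilibrium opponent the reward cancels exactly, so it leaves no trace in the equilibrium potential.

Fix $\kappa_0>1$, $\delta\in(0,1/10]$ and $d\ge2$. Put

$$b=\sqrt{\kappa_0^2-1},\qquad R=\frac{2\kappa_0\sqrt d}{\delta},\qquad\varphi(t)=\frac{\tanh(\delta t)}\delta.$$

Let $S(t)=\varphi(te^{-\delta/t})$ for $t>0$ and $S(t)=0$ otherwise. For a unit vector $u$, let $x_\perp$ be the component of $x$ orthogonal to $u$, and define

$$\Gamma_u=\{x:\langle u,x\rangle>b|x_\perp|\},\qquad\chi(x)=S\Big(\langle u,x\rangle-\sqrt{b^2|x_\perp|^2+\delta^2}\Big).$$

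Write $x=\theta/R$ and $y=\omega/R$. Set

$$\mu_u(d\theta)\propto\exp\big(-R^2\varphi(1-\langle u,x\rangle)\big)\,\gamma(d\theta),$$

$$Z=\mathbb E_{\mu_u}\chi(x),\qquad a_0=\mathbb E_{\mu_u}\varphi(1-\langle u,x\rangle),\qquad\psi(x)=\varphi(1-\langle u,x\rangle)-a_0.$$

The hard payoff is antisymmetric and has rank two:

$$G_u(\theta,\omega)=\frac{\tau R^2}Z\big[\psi(x)\chi(y)-\chi(x)\psi(y)\big].\tag{3}$$

**Proposition 1.** *The game (3) has the following properties.*

1. *Its equilibrium is $(\mu_u,\mu_u)$. The measure $\mu_u$ is $(1-\delta)$-strongly log-concave, and $\mathbb E_{\mu_u}|x-u|^2\le\delta^2/\kappa_0^2$.*
2. *$\|\nabla^2_{\theta\omega}G_u\|\le\tau\kappa_0/Z$, and $Z\ge1-4\delta$.*
3. *For every $j\ge0$, $\|\nabla^jG_u\|\le c_j(\delta)\,\tau\kappa_0^2d^{1-j/2}$.*
4. *$G_u$ vanishes in a neighborhood of every $(\theta,\omega)$ with $\theta,\omega\notin\Gamma_u$.*

A *query* returns the payoff and all its derivatives at a chosen point. Queries may be adaptive and randomized, and their locations are unrestricted.

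**Theorem 2.** *Let $1<\kappa_0<\kappa$. There is a constant $a$, depending only on $\kappa/\kappa_0$, such that the following holds for all $d\ge2$ and $\tau>0$. Any algorithm that locates $\mu^*$ on all of $\mathcal G_d(\kappa,a\kappa^2)$ with at most $Q$ queries has*

$$Q\ge\tfrac16\kappa_0^{d-1}-\tfrac12.$$

*This remains true for antisymmetric payoffs with $\frac12$-strongly log-concave equilibria.*

*Remark 1.* Part 3 of Proposition 1 with $j=3$ shows that the best response stays $\frac12$-strongly log-concave against every opponent within $\mathsf W_1$-distance $c\sqrt d$ of $\mu_u$, where $c=c(\kappa_0,\delta)>0$. So even a uniform LSI on such a neighborhood does not suffice.

The obstruction survives access to the payoff's code. Say that a game is *given by a program* if the input consists of $d$ in unary and a program that evaluates $G$ and $\nabla G$ at rational points to any requested number of bits, within a fixed polynomial time bound.

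**Theorem 3.** *Let $\tau=1$. For every $\kappa>1$ there is $A$ with the following property. If a randomized polynomial-time algorithm locates $\mu^*$ for all $d$ and all games in $\mathcal G_d(\kappa,A)$ given by programs, then $\mathsf{NP}=\mathsf{RP}$.*

The query lower bound also does not need a second player.

**Theorem 4.** *Let $\kappa>1$ and $1<\kappa_0<\frac12(\kappa^{1/2}+\kappa^{-1/2})$. There is $A$ such that, for every $d\ge2$, locating $\mu^*$ on all of $\mathcal M_d(\kappa,A)$ requires at least $\frac16\kappa_0^{d-1}-\frac12$ queries to $(V,f)$ and their derivatives. This remains true for $\frac12$-strongly log-concave minimizers.*

### 3.4. Convergence along the Annealing Path

Let $\pi_\lambda$ be the equilibrium of $\lambda K$. It solves the original problem at temperature $\tau/\lambda$.

**Theorem 5.** *Suppose Assumption 1 holds and every $\pi_\lambda$, $0\le\lambda\le1$, satisfies a Poincaré inequality with constant $\alpha$. Then $\pi^*$ can be sampled to total variation error $\epsilon$ using $\operatorname{poly}(D,B,M,L,1/\alpha,1/\epsilon)$ evaluations of $K$ and $\nabla_zK$, Gaussian draws and elementary real operations. No restriction on $C$ is needed.*

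At each temperature, the algorithm draws Langevin samples from the current Gibbs distribution. It then solves the next problem restricted to those samples. One such step, started from a wide Gaussian, gives a general upper bound.

**Corollary 1.** *Under Assumptions 1–2, total variation error $\epsilon$ is attainable with*

$$(2+L+M^2/D)^{O(D)}\operatorname{poly}(B,1/\alpha,1/\epsilon)$$

*queries. Consequently there are absolute constants $a,d_0$ such that, for $\kappa\ge2$ and $d\ge d_0$, locating $\mu^*$ on $\mathcal G_d(\kappa,a\kappa^2)$ has query complexity $\kappa^{\Theta(d)}$.*

## 4. Applications

### 4.1. Zero-Sum Games

Theorem 1 removes both the uniform LSI and the separation of timescales whenever $\sup\|\nabla^2_{\theta\omega}G\|<\tau\alpha$. Theorems 2 and 3 show that the right side cannot be multiplied by any constant larger than one, whatever algorithm is used.

The hypothesis of Theorem 5 can be exponentially weaker than a uniform LSI.

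**Example 1.** Let $\tau\le1$, and let $G$ be within $\tau^2/6$ of $\sin\theta_1\sin\omega_1$ in supremum norm. The unperturbed game has Gaussian equilibria at all temperatures. By Lemma 1, the perturbation changes each equilibrium potential by at most $\frac\tau3(1+\frac2\tau)\le1$. Hence every $\pi_\lambda$ has Poincaré constant at least $e^{-2}$.

In contrast, the response to an opponent concentrated near $\omega_1=\pi/2$ has wells of constant mass separated by barriers of order $1/\tau$. The uniform LSI constant is therefore $e^{-\Omega(1/\tau)}$ as $\tau\to0$. ◇

### 4.2. Mean-Field Neural Networks

Consider least-squares regression with bounded labels and a smooth neuron $s(\theta,X)$ that is bounded together with its derivatives. The kernel is

$$K(\theta,\theta')=\tau^{-1}\mathbb E\big[s(\theta,X)(s(\theta',X)-Y)\big].$$

It is monotone, and Cauchy–Schwarz allows

$$C=\tau^{-1}\sup_\theta\big\|\mathbb E[\nabla s(\theta,X)\nabla s(\theta,X)^\top]\big\|.$$

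Theorems 1 and 5 apply under their respective isoperimetric hypotheses. Theorem 4 shows that a global guarantee for $\kappa>1$ needs more than convexity, regularity and isoperimetry of the optimum. Its features depend on the hidden direction, so it is not a lower bound for any fixed architecture.

## 5. Conclusion

For smooth pairwise problems, an LSI at the equilibrium gives polynomial complexity below $\kappa=1$ and permits exponential complexity above it. Isoperimetry along the annealing path suffices at every coupling strength.

Three questions remain: the complexity at $\kappa=1$, the exact exponential rate above the threshold, and whether a fixed network architecture can exhibit the same hardness.

## A. Preliminary Results

### A.1. Stability

*Proof of Lemma 1.* Pinsker's inequality and monotonicity give

$$\|p-p'\|_1^2\le\mathsf{KL}(p|p')+\mathsf{KL}(p'|p)=\int\big(g-K(p-p')\big)\,d(p-p')\le\zeta\|p-p'\|_1.\qquad\square$$

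### A.2. Technical Lemmas

Here $K$ satisfies Assumption 1, $\pi$ is its equilibrium, $0<\epsilon\le1/8$, $0<\xi\le1/2$, and $c,c'$ denote absolute constants. Call a finitely supported probability measure $p$ *$\xi$-accurate* if the set

$$\mathcal B=\{z:|Kp(z)-K\pi(z)|>\epsilon\}$$

has $\gamma(\mathcal B)\le\xi$.

**Lemma 3.** *Let $q$ be a probability measure equivalent to $\gamma$, with $\pi\le Wq$. Draw $z_1,\dots,z_n$ independently from $q$. Put $\rho\propto\sum_i\frac{d\gamma}{dq}(z_i)\delta_{z_i}$, and let $\hat p$ solve $\hat p\propto\rho e^{-K\hat p}$. If*

$$n\ge cW^2B^4\epsilon^{-2}\log(n/\xi),$$

*then with probability at least $1-\xi$, every $p$ with $\|p-\hat p\|_1\le\zeta:=\epsilon/(3B)$ is $\xi$-accurate.*

*Proof.* The measure $\hat p$ exists by Brouwer's theorem. Let $r_i=\frac{d\pi}{dq}(z_i)\in[0,W]$ and $p'\propto\sum_ir_i\delta_{z_i}$. For fixed $z$,

$$K(p'-\pi)(z)=\frac{\sum_ir_i\,[K(z,z_i)-K\pi(z)]}{\sum_ir_i}.$$

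The terms in the numerator are independent, centered and bounded by $2BW$. Those in the denominator have mean one. Hoeffding's inequality gives

$$\mathbb P\big(|K(p'-\pi)(z)|>\zeta\big)\le3e^{-c'n\zeta^2/(B^2W^2)}\le\xi^2/(2n).$$

The same bound holds at $z=z_i$. Indeed, after conditioning on $z_i$, its own term in the numerator has size at most $2BW\le n\zeta/4$.

Apply a union bound over $i$, and Markov's inequality after integrating over $z\sim\gamma$. With probability at least $1-\xi$, we have $|K(p'-\pi)|\le\zeta$ at every $z_i$, and also outside a set of $\gamma$-measure at most $\xi$.

Since $p'\propto\rho e^{-K\pi}$, Lemma 1 gives $\|\hat p-p'\|_1\le\zeta$. Outside the exceptional set, $|Kp-K\pi|\le2B\zeta+\zeta\le\epsilon$. □

Such a $p$ is computable in polynomial time from the $n^2$ values $K(z_i,z_j)$. For monotone $K$ with $|K|\le B$ and $s=B^{-2}$, the iteration

$$p_{t+1}\propto\big(p_t\,\rho^se^{-sKp_t}\big)^{1/(1+s)}$$

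satisfies $\mathsf{KL}(\hat p|p_t)\le(1+s)^{-t}\mathsf{KL}(\hat p|p_0)$ (Sokota et al., 2023). For $p_0=\rho$, the initial divergence is at most $2B$.

Next, fix a smooth odd function $\beta$ with $0\le\beta'\le1$, $|\beta|\le2\epsilon$, and $\beta(t)=t$ on $[-\epsilon,\epsilon]$. For a $\xi$-accurate $p$, define

$$w=K\pi+\beta(Kp-K\pi),\qquad q_p\propto\gamma e^{-w}.$$

These are used only in the analysis. We have $|w|\le B$, $|\nabla w|\le M$ and

$$e^{-4\epsilon}\le dq_p/d\pi\le e^{4\epsilon}.\tag{4}$$

Outside $\mathcal B$, the functions $w$ and $Kp$ have equal values and gradients.

**Lemma 4.** *Suppose $\pi$ has Poincaré constant $\alpha$ and $p$ is $\xi$-accurate. Run the unadjusted Langevin algorithm for the potential $|z|^2/2+Kp(z)$ from $\gamma$, with step $\eta\le1$, for $T/\eta$ steps. The total variation distance of its output from $q_p$ is at most*

$$\varepsilon_1:=e^{B-\alpha T/2}+c\sqrt{T\big(\eta\ell^2(D+M^2)+M^2e^{4B}\xi\big)}.$$

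*Proof.* Let $dY_t=-(Y_t+\nabla w(Y_t))dt+\sqrt2\,dW_t$, with $Y_0\sim\gamma$. By Holley–Stroock, $q_p$ has Poincaré constant at least $\alpha/2$. Since $\gamma\le e^{2B}q_p$, the law of $Y_T$ has $\chi^2$-divergence at most $e^{2B-\alpha T}$ from $q_p$. Moreover, the law of each $Y_t$ is at most $e^{2B}q_p\le e^{4B}\gamma$.

The process $Y_t$ differs from a stationary Ornstein–Uhlenbeck process by at most $M$. With $t_-=\eta\lfloor t/\eta\rfloor$, this gives $\mathbb E|Y_t-Y_{t_-}|^2\le c\eta(D+M^2)$.

As in Dalalyan (2017), Girsanov's theorem bounds the KL divergence of the law of $Y_T$ from the output law by

$$\frac14\int_0^T\mathbb E\big|Y_t+\nabla w(Y_t)-Y_{t_-}-\nabla Kp(Y_{t_-})\big|^2dt.$$

The integrand is at most $2\ell^2\mathbb E|Y_t-Y_{t_-}|^2+8M^2\mathbb P(Y_t\in\mathcal B)$. Pinsker's inequality finishes the proof. □

## B. Proofs for Section 3

*Proof of Lemma 2.* By the chain rule for relative entropy,

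$$\mathbb E\,\mathsf{KL}\big(\operatorname{Law}((z^j)_{j\ne i}\mid z^i)\,\big|\,\pi^{*\otimes(N-1)}\big)\le Nh.$$

Apply Talagrand's inequality conditionally on $z^i$. We obtain $(\bar z^j)_{j\ne i}$ with law $\pi^{*\otimes(N-1)}$, independent of $z^i$, such that

$$\sum_{j\ne i}\mathbb E|z^j-\bar z^j|^2\le2Nh/\alpha.$$

Replacing each $z^j$ by $\bar z^j$ changes $e^i$ by at most $C\sqrt{2Nh/(\alpha(N-1))}$ in $L^2$. After the replacement, $e^i$ is conditionally an average of $N-1$ independent centered vectors. Each has second moment at most $C^2\operatorname{tr}\operatorname{Cov}(\pi^*)\le C^2D/\alpha$. Add the two bounds. □

*Proof of Theorem 1.* Let $U(z)=|z|^2/2+K\pi^*(z)$, which is $\ell$-smooth. Integration by parts gives $\mathbb E_{\pi^*}|\nabla U|^2\le\ell D$ and

$$D=\mathbb E_{\pi^*}\langle z-\mathbb E_{\pi^*}z,\nabla U\rangle\le\sqrt{D/\alpha}\sqrt{\ell D}.$$

Thus $\alpha\le\ell$. For a family of random vectors, write $\|v\|^2=N^{-1}\sum_i\mathbb E|v^i|^2$.

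Interpolate one iteration by $z_t^i=z_0^i-t\hat b^i+\sqrt2W_t^i$ for $0\le t\le\eta$. Let $P_t$ be the joint law, and let $h_t=\mathsf{KL}(P_t|\pi^{*\otimes N})/N$. The Fokker–Planck equation for this interpolation, as in Vempala & Wibisono (2019), gives

$$Nh_t'=-I(P_t|\pi^{*\otimes N})+\sum_i\mathbb E\Big\langle\nabla U(z_t^i)-\hat b^i,\ \nabla_i\log\frac{dP_t}{d\pi^{*\otimes N}}(z_t)\Big\rangle.$$

By Young's inequality and LSI,

$$h_t'\le-\alpha h_t+\tfrac12\|\hat b-\nabla U(z_t)\|^2.\tag{5}$$

Talagrand's inequality gives $\|\nabla U(z_0)\|\le\ell\sqrt{2h_0/\alpha}+\sqrt{\ell D}$. We also have $\|\hat b-\nabla U(z_0)\|\le\|e\|+\sigma$ and $\|z_t-z_0\|\le\eta\|\hat b\|+\sqrt{2\eta D}$. Therefore

$$\|\hat b-\nabla U(z_t)\|\le(1+\eta\ell)(\|e\|+\sigma)+\eta\ell\|\nabla U(z_0)\|+\ell\sqrt{2\eta D}.$$

The conditions on $N$ and $\eta$ imply

$$(1+\eta\ell)\kappa\sqrt{\frac N{N-1}}+\frac{\eta\ell^2}\alpha\le\kappa+\frac\Delta4+\frac\Delta8\le1-\frac\Delta2.$$

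Lemma 2 now yields

$$\|\hat b-\nabla U(z_t)\|\le(1-\Delta/2)\sqrt{2\alpha h_0}+r,\qquad r=2\big(\sqrt{\alpha D/N}+\sigma+\ell\sqrt{\eta D}\big).$$

By convexity of the square, (5) becomes

$$h_t'\le-\alpha h_t+(1-\Delta/2)\alpha h_0+r^2/\Delta.$$

Put $v=1-e^{-\alpha\eta}\ge\alpha\eta/2$. Integration gives $h_\eta\le(1-v\Delta/2)h_0+vr^2/(\alpha\Delta)$. After $k$ iterations, the normalized entropy is at most

$$e^{-\alpha\Delta\eta k/4}\,\mathsf{KL}(\gamma|\pi^*)+\frac{2r^2}{\alpha\Delta^2}.$$

LSI gives $\mathsf{KL}(\gamma|\pi^*)\le M^2/(2\alpha)$, and $r^2\le12(\alpha D/N+\sigma^2+\eta\ell^2D)$. Finally, superadditivity and convexity of relative entropy bound $\mathsf{KL}(p_k|\pi^*)$ by the normalized entropy. □

*Proof of Proposition 1.* The functions $\varphi$ and $S$ are smooth and bounded, with bounded derivatives of every order. They satisfy $0\le\varphi',S'\le1$ and $|\varphi''|\le\delta$.

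*Part 1.* Since $\mathbb E_{\mu_u}\psi=0$ and $\mathbb E_{\mu_u}\chi=Z$,

$$\int G_u(\theta,\omega)\,\mu_u(d\omega)=\tau R^2\psi(x).$$

So $\mu_u$ is the minimizing player's Gibbs response to $\mu_u$. By antisymmetry it is also the maximizing player's response.

The potential $U$ of $\mu_u$ has Hessian $I+\varphi''uu^\top\succeq(1-\delta)I$, and $\nabla U(Ru)=0$. Hence

$$d=\mathbb E\langle\nabla U(\theta),\theta-Ru\rangle\ge(1-\delta)R^2\,\mathbb E|x-u|^2,$$

which gives the moment bound.

*Part 2.* We have $\nabla\psi=-\varphi'u$ and $\nabla\chi=S'\cdot(u-n)$, where $n=n(x)$ is orthogonal to $u$ and $|n|\le b$. In particular, $\chi$ is $\kappa_0$-Lipschitz.

For $t>0$, we have $te^{-\delta/t}\ge t-\delta$ and $\varphi(t)\ge t-\delta^2t^3/3$. Thus $\chi(u)=S(1-\delta)\ge1-3\delta$, and Part 1 gives $Z\ge1-4\delta$.

For some $s,s'\in[0,1]$, with $n'=n(y)$,

$$\frac Z\tau\nabla^2_{\theta\omega}G_u=s\,(u-n)u^\top-s'\,u(u-n')^\top.$$

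The norm of the right side is convex in $(s,s')$, so it suffices to check the corners of the square. At $(1,0)$ and $(0,1)$, it is at most $\sqrt{1+b^2}=\kappa_0$. At $(1,1)$, the matrix maps $v$ to the orthogonal sum $\langle n',v_\perp\rangle u-\langle u,v\rangle n$, whose norm is at most $b|v|$.

*Part 3.* The $j$-th derivatives of $\psi$ and $\chi$ are bounded by a constant depending on $j$ and $\delta$, times $\kappa_0^j$. Rescaling contributes the factor $R^{2-j}$.

*Part 4.* The closed support of $\chi$ lies in the open cone $\Gamma_u$. □

*Proof of Theorem 2.* Choose $\delta\le1/10$ with $\kappa_0\le\kappa(1-\delta)(1-4\delta)$. By Proposition 1, every $G_u$ belongs to $\mathcal G_d(\kappa,a\kappa^2)$ with $\alpha=1-\delta$, for a constant $a$ depending only on $\delta$.

The cone $\Gamma_u$ contains the open ball of radius $R/\kappa_0$ about $Ru$. By Markov's inequality, a sample from $\mu_u$ is within $R/(2\kappa_0)$ of $Ru$ with probability at least $1-4\delta^2$. Also $\sqrt d<R/(2\kappa_0)$. An algorithm that locates $\mu_u$ therefore outputs a point of $\Gamma_u$ with probability at least $1/2-4\delta^2>1/3$.

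Draw $u$ uniformly from the sphere. For fixed $\theta\ne0$, the set $\{u:\theta\in\Gamma_u\}$ is a cap whose angular radius has sine $1/\kappa_0$. Its convex hull lies in a ball of radius $1/\kappa_0$. Surface area is monotone under inclusion of convex bodies, so

$$\mathbb P_u(\theta\in\Gamma_u)\le\kappa_0^{-(d-1)}.$$

Run the algorithm with the same random seed on the zero payoff, stopping it if it exceeds $Q$ queries. Its queries and output involve at most $2Q+1$ points of $\mathbb R^d$, all independent of $u$. If none lies in $\Gamma_u$, Part 4 of Proposition 1 shows that the run on $G_u$ is identical, and its output misses $\Gamma_u$. Therefore

$$\tfrac13\le(2Q+1)\kappa_0^{-(d-1)}.\qquad\square$$

*Proof of Theorem 3.* We use two published results.

- If a randomized polynomial-time algorithm finds, with constant probability, the satisfying assignment of every formula that has exactly one, then $\mathsf{NP}=\mathsf{RP}$ (Valiant & Vazirani, 1986).
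- For each fixed $\vartheta>0$ there is a polynomial-time encoding $\mathsf c:\{0,1\}^n\to\{\pm1\}^d$, with $d=\operatorname{poly}(n)$, that is list-decodable. Given $v\in\{\pm1\}^d$, all messages $m$ with $\langle v,\mathsf c(m)\rangle\ge\vartheta d$ can be listed in polynomial time (Sudan et al., 2001).

Fix $\kappa_0\in(1,\kappa)$, and choose $\delta\le1/10$ with

$$\kappa_0\le\kappa(1-\delta)(1-5\delta)e^{-2\delta}.$$

Put $\varrho=b/\kappa_0$ and $\vartheta=\varrho^2/4$. Consider a formula with a unique satisfying assignment $m$, and let $u=\mathsf c(m)/\sqrt d$.

*Step 1: any point of $\Gamma_u$ reveals $m$.* Let $\theta\in\Gamma_u$, scaled so that $|\theta|^2=d$. Then $\langle\theta,\mathsf c(m)\rangle\ge\varrho d$. Clipping the coordinates to $[-T,T]$, with $T=2/\varrho$, changes this inner product by at most $|\theta|^2/T=\varrho d/2$.

The clipped vector equals $\frac12\int_{-T}^T\operatorname{sign}(\theta-t\mathbf 1)\,dt$. So some threshold $t$, different from every coordinate, satisfies

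$$\langle\operatorname{sign}(\theta-t\mathbf 1),\mathsf c(m)\rangle\ge\frac{\varrho d}{2T}=\vartheta d.$$

There are at most $d+1$ such sign vectors, and they do not depend on the scaling. Decode each one and test the listed assignments. This finds $m$ in polynomial time.

*Step 2: rational constants.* The numbers $Z$ and $a_0$ do not depend on $u$. They are expectations of explicit Lipschitz functions of the two independent scalars $\langle u,\theta\rangle$ and $|\theta_\perp|$, which have explicit densities with Gaussian tails. Quadrature computes them to any inverse-polynomial accuracy in polynomial time.

Let $K$ be the kernel of (3), with bound $B=O(d)$. Replace $Z,a_0$ by rational approximations $\tilde Z,\tilde a_0$, obtaining a payoff $\tilde G_u$ and kernel $\tilde K$. Choose the accuracy so that

$$\tilde Z\ge1-5\delta,\qquad|\tilde K-K|\le\zeta:=\delta/(1+B).$$

By Lemma 1, the new equilibrium satisfies $\|\tilde\pi-\pi^*\|_1\le\zeta$. Hence $|\tilde K\tilde\pi-K\pi^*|\le\delta$, and its LSI constant is at least $(1-\delta)e^{-2\delta}\ge1/2$. The proof of Proposition 1 bounds the cross derivative by $\kappa_0/\tilde Z$. Thus $\tilde G_u\in\mathcal G_d(\kappa,A)$ for a constant $A$.

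*Step 3: a program for the payoff.* On input $(\theta,\omega)$, apply Step 1 to both points. If a satisfying assignment is found, compute $u$ and evaluate the elementary formulas for $\tilde G_u$ and its gradient. Otherwise return zero, which is correct by Part 4 of Proposition 1. This program runs in polynomial time and is built from the formula alone.

Run the assumed algorithm on it. As in the proof of Theorem 2, the output lies in $\Gamma_u$ with probability at least $1/2-4\delta^2-\zeta>1/3$. Step 1 then recovers $m$, so $\mathsf{NP}=\mathsf{RP}$. □

*Proof of Theorem 4.* Keep $b,R,\chi,\Gamma_u$ and $x=\theta/R$ from Section 3.3. The condition on $\kappa_0$ is equivalent to $(b+\kappa_0)^2<\kappa$. Constants in $O(\cdot)$ below depend only on $\kappa_0$, and $\delta$ will be small.

The map $\Pi(x)=x/\sqrt{1+\delta^2|x|^2}$ is bounded and $1$-Lipschitz. It satisfies $\|\nabla^2\Pi\|=O(\delta)$ and $|\Pi(x)-x|\le\delta|x|^2$. Define

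$$\bar\mu_u(d\theta)\propto\exp\big(R^2\langle u,\Pi(x)\rangle\big)\gamma(d\theta).$$

Its potential is $(1-O(\delta))$-strongly convex and has gradient $O(\delta R)$ at $Ru$. Therefore $\mathbb E_{\bar\mu_u}|x-u|^2=O(\delta^2)$.

For $\lambda\in[1,3]$, let $F_\lambda(x)=\Pi(x-\lambda\chi(x)u)$. By symmetry, $\mathbb E_{\bar\mu_u}F_\lambda$ is parallel to $u$. It is continuous in $\lambda$ and equals $(1-\lambda)u+O(\delta)$. So some $\lambda=2+O(\delta)$ gives $\mathbb E_{\bar\mu_u}F_\lambda=-u$. With this $\lambda$, set

$$f(\theta)=\sqrt\tau\,R\,F_\lambda(x),\qquad V(\theta)=\tau R^2\langle u,F_\lambda(x)-\Pi(x)\rangle.$$

Then $K\bar\mu_u=-R^2\langle u,\Pi(x)\rangle$, so $\bar\mu_u$ is the minimizer.

The Jacobian of $x-\lambda\chi(x)u$ is $I-\lambda s\,u(u-n)^\top$, with $s\in[0,1]$. On a plane containing $u$ and $n$, the matrix $I-2u(u-n)^\top$ is

$$\begin{pmatrix}-1&2|n|\\0&1\end{pmatrix},$$

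and it is the identity on the orthogonal complement. Its norm is $|n|+\sqrt{1+|n|^2}\le b+\kappa_0$. Convexity in $s$ gives $\|\nabla F_\lambda\|\le b+\kappa_0+O(\delta)$. Hence we can take

$$C/\alpha\le(b+\kappa_0)^2+O(\delta)<\kappa.$$

The bounds on $B,M,L$ follow by rescaling, as in Proposition 1.

Near every point outside $\Gamma_u$, we have $V=0$ and $f=\sqrt\tau R\,\Pi(\theta/R)$, independently of $u$. For small $\delta$, a sample from $\bar\mu_u$ is within $R/(2\kappa_0)$ of $Ru$ with probability at least $5/6$. The proof of Theorem 2 applies with this $u$-independent pair in place of the zero payoff. □

*Proof of Theorem 5.* Assume $\epsilon\le1/8$. Let $m=\lceil2B^2\rceil$, $K_j=(j/m)K$ and $\pi^j=\pi_{j/m}$. Lemma 1 gives $\|\pi^{j+1}-\pi^j\|_1\le B/m$. Therefore

$$|K_{j+1}\pi^{j+1}-K_j\pi^j|\le(B+B^2)/m\le1,$$

and $\pi^{j+1}\le e^2\pi^j$.

We construct measures $p_j$ that are $\xi$-accurate for $K_j$. Since $K_0=0$, any $p_0$ works. Given $p_j$, proceed as follows.

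1. Draw $z_1,\dots,z_n$ by independent runs of the sampler in Lemma 4 for $K_jp_j$.
2. Form $\rho\propto\sum_ie^{K_jp_j(z_i)}\delta_{z_i}$.
3. Compute $p_{j+1}$ within $\ell^1$-distance $\epsilon/(3B)$ of the equilibrium of $K_{j+1}$ with reference $\rho$.

At the end, return one Langevin sample for $Kp_m$.

Suppose $p_j$ is $\xi$-accurate, and let $q=q_{p_j}$. The samples can be coupled with independent samples from $q$ so that they all agree except with probability $n\varepsilon_1$. Except with a further probability $ne^{2B}\xi$, none lies in $\mathcal B$. The weights in the second step are then proportional to $d\gamma/dq$.

By (4), $\pi^{j+1}\le e^3q$. So Lemma 3 applies with $W=e^3$ and fails with probability at most $\xi$. Summing over the stages and using (4) for the last sample, the output has total variation error at most

$$4\epsilon+(m+1)\big(n\varepsilon_1+ne^{2B}\xi+\xi\big).$$

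Choose

$$\xi=e^{-\sqrt n},\qquad T=\frac2\alpha(B+2\log n),\qquad\frac1\eta\asymp1+n^4T\ell^2(D+M^2),$$

with $\eta\le1$ and $T/\eta$ an integer. When $n$ is a sufficiently large polynomial in the stated parameters, the hypothesis of Lemma 3 holds, $\varepsilon_1=O(n^{-2})$, and the error is at most $5\epsilon$. Every step has polynomial cost. Rescale $\epsilon$. □

*Proof of Corollary 1.* Let $U=|z|^2/2+K\pi^*$ and $q=N(0,s^2I)$, where $s^2=2+M^2/D$. Smoothness of $U$ at a minimizer bounds its normalizing constant from below, giving

$$\frac{d\pi^*}{dq}(z)\le(\ell s^2)^{D/2}\exp\Big(\frac{|z|^2}{2s^2}-U(z)+\min U\Big).$$

For $|z|\le4M$, the exponent is at most $8D$. For $|z|>4M$, it is nonpositive, because $U(z)-U(0)\ge|z|^2/2-M|z|\ge|z|^2/4$.

Apply Lemma 3 once with $W=(\ell s^2)^{D/2}e^{8D}$, and then apply Lemma 4. Choose the parameters as in the preceding proof, with $n$ now also polynomial in $W$. This proves the first claim.

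On $\mathcal G_d(\kappa,a\kappa^2)$ with $\kappa\ge2$, this bound is $\kappa^{O(d)}$. For the lower bound, use Theorem 2 with $\kappa_0=3\kappa/4\ge\sqrt\kappa$. □
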